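# Distributed Multi-Armed Bandits with Dependent Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how much of the collaborative gain in heterogeneous distributed bandits survives dependence between agents. Each of $N$ agents observes i.i.d. rewards in $[0,1]$, but only groups of $r$ agents are assumed independent, so $r=1$ allows arbitrary dependence. Let $\mathcal C\log T$ be the optimal single-agent regret for Bernoulli arms with the true means. Suppose that an algorithm has subpolynomial regret on all such instances and uses $\rho\log_2T$ random bits by time $T$. It is shown that its average regret is asymptotically at least $\max\{(1-\rho)/r,\,1/N\}\,\mathcal C\log T$ on every independent, homogeneous Bernoulli instance that satisfies a gap condition, which holds whenever all means lie in $(0,1/2]$. For $\rho\in[0,1]$, agents with distinct identifiers on a uniformly strongly connected graph sequence can each achieve asymptotic regret $((1-\rho)/r+\rho/N)\,\mathcal C\log T$. On those Bernoulli instances, the best collaborative gain is therefore exactly $r$ for deterministic algorithms and exactly $N$ for randomized ones, and it is determined within a factor of two for every intermediate $\rho$.**

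## I. Introduction

In a multi-armed bandit problem, a player repeatedly selects one of several arms with unknown reward distributions and is judged by its regret against the best arm. For Bernoulli arms, Lai and Robbins [1] identified the smallest constant $\mathcal C$ for which a consistent player can have regret $(\mathcal C+o(1))\log T$. The same guarantee is attainable for all rewards in $[0,1]$ [2].

A network can share the cost of exploration. In the heterogeneous model of [3], every agent sees biased rewards, and the true mean of an arm is the average of its local means. Zhu and Liu [4] gave an algorithm for this model that needs no global information and runs on time-varying graphs. Their regret bound decreases with the size of an agent's neighborhood. They call this reduction the collaborative gain and point to the number of agents, $N$, as its ceiling. Instance-dependent lower bounds and order-optimal algorithms are known for models with a central server [5], [6]. For models on graphs, [7] gives lower bounds and [8] obtains near-optimal individual and group regret.

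In [4], the local observations are described as biased or noisy copies of one genuine reward. Such copies need not be independent. Hospitals may share patients, and sensors may record one disturbance at different lags. The analysis in [4] nevertheless treats different agents' observations as independent, as does [5]. Section V shows that the algorithm of [4] can have polynomial regret when the copies are exact.

Our aim is to determine how far independence can be relaxed. We assume that every agent on its own faces an ordinary stochastic bandit and that any $r$ agents are independent. The main result is a lower bound for algorithms that are consistent under this assumption. On Bernoulli instances satisfying a gap condition, a deterministic algorithm cannot gain more than a factor $r$, even with unrestricted communication and even if the agents happen to be fully independent. A larger gain $g$ requires about $(1-r/g)\log_2T$ random bits. Conversely, for agents with identifiers on a uniformly strongly connected graph sequence, we achieve the gain $r$ with no random bits and the gain $N$ with $(1+o(1))\log_2T$ bits in the whole network.

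We know of no earlier regret bound of this kind. The closest treatment of dependence is through adversarial models. The randomized algorithms of [9] have regret of order $\sqrt T$, up to logarithmic factors, on arbitrary reward sequences, and they admit best-of-both-worlds guarantees. Our questions concern the exact coefficient of $\log T$ and the need for randomization. Limited independence among *arms* was used in [10] to prove lower bounds for a subset selection problem.

Several of our tools are borrowed. Lemma 5 is a variant of an existence result for measures with prescribed marginals [11], proved here through the Hoeffding–Efron–Stein decomposition [12]. Lemma 1 follows the treatment of dependent sums in [13], [14]. Lemma 2 is a version of the probabilistic construction of samplers, whose randomness requirements were studied in [15]. The main new step is Lemma 6, a change of measure that pays for the observations of only $r$ agents, however the agents adapt to one another.

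## II. Problem Formulation

There are $N\ge2$ agents and $M\ge2$ arms, and we write $[n]=\{1,\dots,n\}$. An array $X=(X_{i,k}(t))$ with entries in $[0,1]$ is drawn in advance. At time $t=1,2,\dots$, agent $i$ pulls an arm $a_i(t)$ and observes $X_{i,a_i(t)}(t)$. It then sends a message along the arcs of a directed graph $\mathbb G(t)$.

The graph sequence is deterministic. It is *uniformly strongly connected* if, for some $l$, the union of any $l$ consecutive graphs is strongly connected. In that case a message that everyone relays reaches all agents within $(N-1)l$ steps, because the set of its holders grows every $l$ steps.

We call $X_i=(X_{i,k}(t))_{k,t}$ the *row* of agent $i$. An *instance* is a law of $X$ under which the entries within each row are mutually independent and the law of $X_{i,k}(t)$ does not depend on $t$. For $r\in[N]$, let $\mathcal P_r$ be the set of instances in which any $r$ rows are mutually independent. Thus $\mathcal P_N$ is the usual model, while $\mathcal P_1$ permits any coupling of the rows, including dependence between different times.

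Let $\mu_{i,k}$ be the mean of $X_{i,k}(t)$. The true mean of arm $k$ is $\mu_k=\frac1N\sum_i\mu_{i,k}$. In the analysis, arm 1 is an optimal arm and $\Delta_k=\mu_1-\mu_k$. If $n_{i,k}(T)$ counts the pulls of arm $k$ by agent $i$ up to time $T$, the regret of that agent is

$$R_i(T)=\sum_k\Delta_k\,\mathbf E\,n_{i,k}(T).$$

An algorithm is *consistent on $\mathcal P_r$* if $R_i(T)=o(T^\epsilon)$ for every $\epsilon>0$, every agent and every instance in $\mathcal P_r$. Our benchmark is

$$\mathcal C=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_1)},\qquad \mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$

Average regret $(\mathcal C/g)\log T$ corresponds to a collaborative gain of $g$.

All randomization, private or shared, comes from one sequence of fair bits that is independent of $X$. An agent that needs a coin reads the next unused bit, and simultaneous requests are served in a fixed order. Let $B(T)$ be the number of bits read in the whole network before the pulls at time $T$ are made. An algorithm is *deterministic* if it reads none. It may still use its observations in any way, including as a substitute for coins.

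## III. Algorithm and Regret Bounds

The agents have distinct ordered identifiers and a common clock. They are given $r$ and a parameter $\rho\in[0,1]$, but not $N$, $l$ or $T$. Put $\mathrm{kl}_+(x,y)=\mathrm{kl}(x,y)$ if $x<y$, and $\mathrm{kl}_+(x,y)=0$ otherwise. This function is nonincreasing in $x$ and nondecreasing in $y$.

Time is divided into epochs $u=1,2,\dots$, with parameters

$$L_u=2u+\sqrt u,\qquad s_u=\Big\lceil\frac{\rho L_u}{\log2}\Big\rceil,\qquad \theta_u^F=\frac{(1-\rho)L_u}{r},\qquad \theta_u^R=\frac{\rho L_u}{N}.$$

In epoch $u$, an *exchange* is a period of $u$ steps during which the agents relay values tagged with their identifiers. A *block* is a period of $u^6$ steps. Every block is followed by an exchange, in which the agents compute the network averages needed below. A *schedule* is an array $y=(y_{j,n})\in[u^6]^{N\times u^2}$. Lemma 2 provides a list of $2^{s_u}$ schedules that depends only on $N$, $u$ and $s_u$.

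Each agent keeps an *incumbent* arm, which it pulls whenever it has no other instruction.

**Algorithm 1**

**Initialization:** Each agent takes an arbitrary incumbent. Epoch $u$ then consists of five steps.

1) **Agreement:** In one exchange, the agents collect identifiers and so obtain $N$ and their own ranks. The agent of rank 1 draws $s_u$ bits. In a second exchange, it announces these bits and its incumbent $b$, which everyone adopts. The bits select a schedule $y$ from the list.

2) **Reference:** All agents pull $b$ for one block. Let $z_b$ be the average of all their observations in this block.

3) **Screening:** Each arm $k\ne b$ undergoes two tests of $u^2$ blocks each. In the $n$th block of a test, every agent pulls $k$ once. Let $x_n$ be the average of the $Nn$ observations of $k$ made in the first $n$ blocks of that test.

   a) In the *fixed test*, all agents pull $k$ at the first step of the block. The test rejects $k$ and ceases pulling it as soon as $n\,\mathrm{kl}_+(x_n,z_b)\ge\theta_u^F$.

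   b) In the *random test*, the agent of rank $j$ pulls $k$ at step $y_{j,n}$ of the block. The stopping rule is the same, with threshold $\theta_u^R$.

4) **Evaluation:** Each arm $k\ne b$ that was not rejected by both tests is pulled by all agents for one block. Let $z_k$ be the average of these observations.

5) **Updating:** Among $b$ and the evaluated arms, the arm with the largest $z$ becomes the incumbent, with ties broken by a common rule. It is pulled for $\lceil e^{u^2}\rceil$ steps.

The blocks of Steps 3 and 4 are reserved for every arm, whether or not they are used. The calendar is therefore deterministic. In epochs $u<u_0:=(N-1)l$ an exchange may be incomplete. An agent then works with the values it has received and replaces missing ones by fixed defaults. The analysis uses nothing about the decisions in these epochs.

The two tests protect against error in different ways. The fixed test draws its confidence from the independence that the array is known to have. The random test draws its confidence from the coins and is valid conditionally on any array with accurate block averages. Their error probabilities therefore multiply.

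**Theorem 1:** Let the graph sequence be uniformly strongly connected, and let all agents run Algorithm 1 with $r\in[N]$ and $\rho\in[0,1]$. Then, for every instance in $\mathcal P_r$ and every agent $i$,

$$\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le\Big(\frac{1-\rho}{r}+\frac\rho N\Big)\mathcal C. \tag{1}$$

Moreover, $B(T)\le\rho\log_2T+O((\log T)^{3/4})$ on every run, and $B(T)=0$ if $\rho=0$.

*Remark 1:* Pinsker's inequality gives $\mathcal C\le\sum_{k:\Delta_k>0}1/(2\Delta_k)$. With $\rho=1$, each suboptimal arm thus contributes at most $1/(2N\Delta_k)$ to (1), under arbitrary dependence between agents. The corresponding coefficient stated in [4, Theorem 1] exceeds $12/(|\mathcal N_i|\Delta_k)$, where $\mathcal N_i$ is the neighborhood of agent $i$. On the other hand, (1) is asymptotic, and Algorithm 1 uses identifiers and messages with up to $N$ entries. □

The list of schedules is found by exhaustive search. It can be dispensed with in two cases.

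**Corollary 1:** In the setting of Theorem 1, take $\rho=1$ in the thresholds. The bound $\limsup_T R_i(T)/\log T\le\mathcal C/N$ holds

(a) on all of $\mathcal P_1$, if the agents draw all $y_{j,n}$ independently and uniformly;

(b) on every instance whose time slices $(X_{i,k}(t))_{i,k}$, $t\ge1$, are mutually independent, if the agents use the deterministic schedule $y_{j,n}=\min\{j,u^6\}$.

We now state the main result. It holds for every graph sequence, including the complete graph, and the algorithm may know the sequence.

**Theorem 2:** Let an algorithm be consistent on $\mathcal P_r$. Consider the instance in which all entries are independent and $X_{i,k}(t)$ is Bernoulli with mean $\mu_k\in(0,1)$ for every agent $i$. Suppose that

$$\mathrm{kl}(\mu_k,\mu_1)\le\Delta_k/\mu_1\quad\text{for all }k. \tag{2}$$

Put $\bar n_k(T)=\frac1N\sum_in_{i,k}(T)$. Then, for every suboptimal arm $k$ and every $\epsilon\in(0,1)$,

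$$\mathbf P\Big(r\,\mathrm{kl}(\mu_k,\mu_1)\,\bar n_k(T)+B(T)\log2\le(1-\epsilon)\log T\Big)\to0. \tag{3}$$

If $\limsup_T\mathbf E\,B(T)/\log_2T\le\rho$ on this instance, where $\rho\in[0,\infty]$, then

$$\liminf_{T\to\infty}\frac{\sum_iR_i(T)}{N\log T}\ge\max\Big\{\frac{1-\rho}r,\frac1N\Big\}\,\mathcal C. \tag{4}$$

*Remark 2:* Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, condition (2) holds if $\Delta_k\le1-\mu_1$ for all $k$. In particular, it holds whenever $\mu_1\le1/2$. The term $1/N$ in (4) comes from the classical argument of [1]. The new statements are (3) and the term $(1-\rho)/r$. □

The two theorems together give the following.

**Corollary 2:** Consider agents with identifiers, a uniformly strongly connected graph sequence, and an instance as in Theorem 2. Among algorithms consistent on $\mathcal P_r$, the least value of $\limsup_T\sum_iR_i(T)/(N\log T)$ is $\mathcal C/r$ for deterministic algorithms and $\mathcal C/N$ for randomized algorithms. For each $\rho\in[0,1]$, the right side of (1) is at most twice that of (4).

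*Remark 3:* Take $r=1$ in Corollary 2. A deterministic network then gains nothing over a single agent. With $0.99\log_2T$ random bits its gain is at most 100, however large $N$ is, whereas $(1+o(1))\log_2T$ bits give the gain $N$. Rewards cannot replace these few bits, although the observations of the best arm alone have entropy of order $T$. At the other extreme, independence of every $N-1$ agents is still not enough for a deterministic algorithm to achieve the gain $N$. □

## IV. Analysis

We use Hoeffding's inequality [13, Theorem 1] in the following form. If $\bar Y$ is the average of $n$ independent $[0,1]$-valued variables, not necessarily identically distributed, and $m=\mathbf E\bar Y$, then for $0\le\xi<m$ and $\eta>0$,

$$\mathbf P(\bar Y\le\xi)\le e^{-n\,\mathrm{kl}(\xi,m)},\qquad \mathbf P(\bar Y\ge m+\eta)\le e^{-2n\eta^2}. \tag{5}$$

### A. Upper Bound

Label the agents by rank. For a nonempty finite set $I$ of times, let $\bar X_k(I)$ be the average of $X_{j,k}(t)$ over $j\in[N]$ and $t\in I$.

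**Lemma 1:** Consider an instance in $\mathcal P_r$. For disjoint deterministic sets $I_1,\dots,I_m$ and numbers $\xi_h\in[0,\mu_k)$,

$$\mathbf P\big(\bar X_k(I_h)\le\xi_h\text{ for all }h\big)\le\exp\Big(-r\sum_h|I_h|\,\mathrm{kl}(\xi_h,\mu_k)\Big).$$

Also, $\mathbf P(|\bar X_k(I)-\mu_k|\ge\eta)\le2e^{-2|I|\eta^2}$ for every deterministic $I$ and $\eta>0$.

*Proof:* Take $c_h\le0$ and put $Y_j=\sum_hc_h\sum_{t\in I_h}X_{j,k}(t)$. Let $J_1,\dots,J_N$ be the cyclic intervals of length $r$ in $[N]$, so that each agent lies in exactly $r$ of them. Hölder's inequality and independence within each interval give

$$\mathbf E\exp\Big(\frac rN\sum_jY_j\Big)\le\prod_{i=1}^N\Big(\mathbf E\prod_{j\in J_i}e^{Y_j}\Big)^{1/N}=\prod_j\big(\mathbf Ee^{Y_j}\big)^{r/N}.$$

By independence within a row and convexity of the exponential,

$$\mathbf Ee^{Y_j}\le\prod_h(1-\mu_{j,k}+\mu_{j,k}e^{c_h})^{|I_h|}.$$

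The arithmetic–geometric mean inequality over $j$ then bounds the first display by $\prod_h(1-\mu_k+\mu_ke^{c_h})^{r|I_h|}$. By Markov's inequality, the probability in the lemma is at most

$$\prod_h\big[e^{-c_h\xi_h}(1-\mu_k+\mu_ke^{c_h})\big]^{r|I_h|}.$$

The infimum of the bracket over $c_h\le0$ is $e^{-\mathrm{kl}(\xi_h,\mu_k)}$, which proves the first claim. The second follows by applying the first to $X$ and to $1-X$ and using Pinsker's inequality. ■

Fix an epoch $u$, and let $\pi$ be the uniform law on the set $\mathcal Y$ of schedules. A *threshold set* is a set of the form

$$\Big\{y\in\mathcal Y:\sum_{j,n}c_{j,n}(y_{j,n})\le c_0\Big\},$$

where the $c_{j,n}$ are real functions and $c_0$ is a real number. Put $D=Nu^8$ and $\Lambda_u=D(D+1)$.

**Lemma 2:** For every integer $s\ge0$, there is a list of $2^s$ schedules such that, for every threshold set $H$, the fraction of the list lying in $H$ is at most $2\pi(H)+\Lambda_u2^{-s}$.

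*Proof:* Encode a schedule by the indicators of $y_{j,n}=p$ for $p\in[u^6]$. This identifies $\mathcal Y$ with a set of nonzero vectors in $\{0,1\}^D$, and threshold sets with its intersections with half-spaces. Half-spaces in $\mathbb R^D$ have VC dimension $D+1$. By Sauer's lemma [16], the number of threshold sets is at most $(|\mathcal Y|+1)^{D+1}\le2^{\Lambda_u}$.

Draw $S=2^s$ schedules independently from $\pi$, and let $S_H$ count those in $H$. Then

$$\mathbf E\,2^{S_H}=(1+\pi(H))^S\le2^{2S\pi(H)}.$$

Hence $\mathbf P(S_H>2S\pi(H)+\Lambda_u)<2^{-\Lambda_u}$. A union bound shows that some list works for all $H$. ■

The agents use the lexicographically first such list.

If all arms are optimal, the regret is zero. Otherwise, let $\Delta$ be the least positive gap, fix $\eta\in(0,\Delta/4)$, and put $q=\mu_1-\eta\in(0,1)$. Constants below may depend on everything except $u$ and $T$.

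Let $\mathcal E_u$ be the event that $|\bar X_k(I)-\mu_k|\le\eta$ for every arm $k$ and every block $I$ of epoch $u$. This event depends only on the array, and Lemma 1 gives

$$\mathbf P(\mathcal E_u^c)=O\big(u^2e^{-2\eta^2u^6}\big). \tag{6}$$

For $u\ge u_0$, write $x^F_{u,k,n}$ and $x^R_{u,k,n}$ for the averages in the two tests of arm $k$. We define them from the array and the schedule for all $n\le u^2$, whether or not the pulls take place.

**Lemma 3:** Let $u\ge u_0$, $n\le u^2$, $k\in[M]$ and $\xi\in[0,q)$. On $\mathcal E_u$,

$$\mathbf P(x^R_{u,1,n}\le\xi\mid X)\le2e^{-Nn\,\mathrm{kl}(\xi,q)}+\Lambda_ue^{-\rho L_u},$$

$$\mathbf P(x^R_{u,k,n}\ge\mu_k+2\eta\mid X)\le2e^{-2Nn\eta^2}+\Lambda_ue^{-\rho L_u}.$$

*Proof:* Fix an array in $\mathcal E_u$. Both events are then threshold sets. Under $\pi$, the quantity $x^R_{u,k,n}$ is an average of $Nn$ independent variables. Its mean is an average of $n$ block averages, so it is within $\eta$ of $\mu_k$. Apply (5), then Lemma 2 with $2^{-s_u}\le e^{-\rho L_u}$. ■

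For $u\ge u_0$, let $\mathcal W_u$ be the event that the incumbent chosen in Step 5 of epoch $u$ is suboptimal.

**Lemma 4:** For all sufficiently large $u$, $\mathbf P(\mathcal W_u)\le e^{-u^2-u}$.

*Proof:* Let $\sqrt u\ge u_0$ and $V=\{\lceil\sqrt u\rceil,\dots,u\}$. For $v\in V$, define

$$\mathcal F_v=\{n\,\mathrm{kl}_+(x^F_{v,1,n},q)\ge\theta^F_v\text{ for some }n\le v^2\}.$$

Define $\mathcal R_v$ in the same way from $x^R$ and $\theta^R_v$.

On $\mathcal E_v$, every value $z_k$ computed in epoch $v$ is at least $q$ if $k$ is optimal and less than $q$ otherwise. An optimal incumbent is therefore succeeded by an optimal one. A suboptimal incumbent is succeeded by a suboptimal one only if both tests reject arm 1. Since $z_b<q$ in that case, $\mathcal F_v$ and $\mathcal R_v$ both occur. Consequently,

$$\mathcal W_u\subseteq\bigcup_{v\in V}\mathcal E_v^c\ \cup\ \bigcap_{v\in V}(\mathcal E_v\cap\mathcal F_v\cap\mathcal R_v). \tag{7}$$

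For $\theta>0$, the set $\{x\in[0,1]:n\,\mathrm{kl}_+(x,q)\ge\theta\}$ is either empty or an interval $[0,\xi]$ with $\xi<q$ and $n\,\mathrm{kl}(\xi,q)=\theta$. Take a union bound over the choice of one $n$ in each epoch. Lemma 1 and $\mathrm{kl}(\xi,\mu_1)\ge\mathrm{kl}(\xi,q)$ then give

$$\mathbf P\Big(\bigcap_{v\in V}\mathcal F_v\Big)\le\prod_{v\in V}v^2e^{-(1-\rho)L_v}.$$

Likewise, Lemma 3 gives, on $\mathcal E_v$,

$$\mathbf P(\mathcal R_v\mid X)\le v^2(2+\Lambda_v)e^{-\rho L_v}.$$

Each of these bounds holds trivially when the corresponding threshold is zero.

The events $\mathcal E_v$ and $\mathcal F_v$ depend only on $X$. Given $X$, the events $\mathcal R_v$ are independent, since they use different bits. Thus (7) implies

$$\mathbf P(\mathcal W_u)\le\sum_{v\in V}\mathbf P(\mathcal E_v^c)+\prod_{v\in V}v^4(2+\Lambda_v)e^{-L_v}.$$

By (6), the sum is $O(u^3e^{-2\eta^2u^3})$. Since $\sum_{v\in V}L_v\ge u^2+\frac23u^{3/2}-O(u)$, the product is at most $\exp(-u^2-\frac23u^{3/2}+O(u\log u))$. The lemma follows. ■

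**Proof of Theorem 1:** If time $T$ falls in epoch $U$, then $U\le1+\sqrt{\log T}$. Hence

$$\sum_{u\le U}L_u\le\log T+O((\log T)^{3/4}). \tag{8}$$

At most $Ns_u$ bits are read in an epoch $u<u_0$, and $s_u$ bits are read in each later epoch. This proves the claims about $B(T)$.

The incumbent chosen in epoch $u$ serves for $O(e^{u^2})$ steps before the next choice. By Lemma 4, the expected total number of pulls of suboptimal incumbents is finite.

It remains to count the pulls of a suboptimal arm $k\ne b$ in Steps 3 and 4. Put

$$d_k=\mathrm{kl}(\mu_k+2\eta,q)>0,\qquad n^\tau=\lfloor\theta_u^\tau/d_k\rfloor+1\quad(\tau\in\{F,R\}).$$

For large $u$, both $n^F$ and $n^R$ are at most $u^2$. On $\mathcal W_{u-1}^c\cap\mathcal E_u$ we have $z_b\ge q$. A test with threshold zero always rejects after one pull. On this event, a test with positive threshold rejects within $n^\tau$ pulls unless $x^\tau_{u,k,n^\tau}>\mu_k+2\eta$.

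For a positive threshold, $n^\tau$ grows linearly in $u$, and $\theta^R_u>0$ implies $\rho>0$. Lemmas 1 and 3 therefore show that the probability of this exception together with $\mathcal E_u$ is exponentially small in $u$. By (6) and Lemma 4, so is $\mathbf P(\mathcal W_{u-1}\cup\mathcal E_u^c)$.

In all cases, an agent makes at most $2u^2+u^6$ pulls to screen and evaluate arm $k$ in epoch $u$. The expected number of these pulls is thus at most

$$n^F+n^R+o(1)\le\Big(\frac{1-\rho}r+\frac\rho N\Big)\frac{L_u}{d_k}+O(1).$$

Sum over epochs using (8), multiply by $\Delta_k$, and sum over $k$. Letting $T\to\infty$ and then $\eta\to0$ yields (1). ■

**Proof of Corollary 1:** In case (a), the schedule has law $\pi$ itself. Lemma 3 then follows directly from (5), and the rest of the proof is unchanged.

In case (b), once $u^6\ge N$, the entries used by the random tests of a given arm all have distinct times, so they are mutually independent. The bounds of Lemma 3 hold unconditionally by (5), and the events $\mathcal R_v$ are independent. The intersection in (7) therefore has probability at most $\prod_{v\in V}v^2e^{-L_v}$. Lemma 4 and the regret bound follow as before. ■

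### B. Lower Bound

For $J\subseteq[N]$, write $X_J=(X_j)_{j\in J}$. Two laws of the array are called *$r$-equivalent* if they give $X_J$ the same law whenever $|J|=r$. A law that is $r$-equivalent to an instance in $\mathcal P_N$ belongs to $\mathcal P_r$ and has the same means. We use the same symbol for a law of the array and for its product with the law of the random bits.

**Lemma 5:** Let the rows be independent under $\mathbf Q$, and let $K>0$. Let $f\ge0$ be a function of the array with $\mathbf E_{\mathbf Q}[f\mid X_J]\le K$ whenever $|J|=r$. Then some probability law that is $r$-equivalent to $\mathbf Q$ has density at least $f/(3^NK)$ with respect to $\mathbf Q$.

*Proof:* Write $E_J$ for conditional expectation given $X_J$ under $\mathbf Q$. Independence implies $E_JE_{J'}=E_{J\cap J'}$. Define

$$f_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}E_Jf,\qquad g=\sum_{|I|\le r}f_I.$$

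There are at most $3^N$ pairs $J\subseteq I$, and $0\le E_Jf\le K$ for $|J|\le r$. Hence $|g|\le3^NK$.

Now fix $J$ with $|J|=r$. If $I\subseteq J$, then $E_Jf_I=f_I$. Otherwise choose $i\in I\setminus J$. The terms of $E_Jf_I$ whose index sets differ only in $i$ cancel, so $E_Jf_I=0$. Inclusion–exclusion gives $E_Jg=\sum_{I\subseteq J}f_I=E_Jf$. Therefore

$$h=1+\frac{f-g}{3^NK}$$

satisfies $h\ge f/(3^NK)\ge0$ and $E_Jh=1$ whenever $|J|=r$. It is the required density. ■

Let $\mathbf P$ be the instance of Theorem 2. Fix a suboptimal arm $k$ and put $p=\mu_k$. For $\lambda\in(0,1)^N$, let $\mathbf Q_\lambda$ be the independent Bernoulli instance obtained by changing the mean of arm $k$ at each agent $j$ to $\lambda_j$. The likelihood ratio of agent $j$'s observations is

$$Z_j(T)=\prod_{t\le T:\,a_j(t)=k}\Big(\frac p{\lambda_j}\Big)^{X_{j,k}(t)}\Big(\frac{1-p}{1-\lambda_j}\Big)^{1-X_{j,k}(t)}.$$

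The usual change of measure costs the product of all $N$ ratios. The next lemma costs only $r$ of them, together with a guess of the random bits.

**Lemma 6:** Let $A$ be an event determined by the bits read and the observations made up to time $T$. Suppose that, on $A$, we have $B(T)\le s$ and $Z_j(T)\le K$ for all $j$, where $s$ is a nonnegative integer. Then there is a law $\mathbf Q'$ of the array, $r$-equivalent to $\mathbf Q_\lambda$, such that

$$\mathbf Q'(A)\ge3^{-N}\,2^{-s}\,K^{-r}\,\mathbf P(A).$$

*Proof:* For $w\in\{0,1\}^s$, let $A_w$ be the set of arrays for which $A$ occurs when the bit sequence begins with $w$. Since $\mathbf P(A)$ is the average of the numbers $\mathbf P(A_w)$, we can fix $w$ with $\mathbf P(A_w)\ge\mathbf P(A)$.

Run the algorithm on the bits $w$. If it requests a further bit, let all agents pull arm 1 from then on. This defines a deterministic rule that agrees with the algorithm on $A_w$ up to time $T$. Compute the $Z_j$ under this rule, and put

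$$f=\mathbb 1_{A_w}\prod_{j=1}^NZ_j(T).$$

The product is the likelihood ratio of all observations, so $\mathbf E_{\mathbf Q_\lambda}f=\mathbf P(A_w)$.

Fix $J$ with $|J|=r$. Let $\mathcal H_t$ be generated by the *entire* rows in $J$ and by the entries of the other rows up to time $t$. All pulls at time $t$ are $\mathcal H_{t-1}$-measurable. Under $\mathbf Q_\lambda$, the entries $X_{j,k}(t)$ with $j\notin J$ are independent of one another and of $\mathcal H_{t-1}$. Thus $\prod_{j\notin J}Z_j(t)$ is a martingale starting at 1. Since $\mathcal H_0$ is generated by $X_J$,

$$\mathbf E_{\mathbf Q_\lambda}[f\mid X_J]\le K^r\,\mathbf E_{\mathbf Q_\lambda}\Big[\prod_{j\notin J}Z_j(T)\,\Big|\,X_J\Big]=K^r.$$

Lemma 5 now yields a law $\mathbf Q'$ with $\mathbf Q'(A_w)\ge3^{-N}K^{-r}\mathbf P(A_w)$. The bits are independent of the array, so $\mathbf Q'(A)\ge2^{-s}\mathbf Q'(A_w)$. ■

The agents may divide their exploration unevenly. The following lemma will show that, under (2), this does not help.

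**Lemma 7:** Let $0<p<m<1$ and $\mathrm{kl}(p,m)\le1-p/m$. If $\lambda_1,\dots,\lambda_N\in(p,1)$ satisfy

$$\frac1N\sum_j\frac1{\mathrm{kl}(p,\lambda_j)}<\frac1{\mathrm{kl}(p,m)},$$

then their average $\bar\lambda$ exceeds $m$.

*Proof:* Let $\phi(x)=\mathrm{kl}(p,x)$, so that $\phi'(x)=(x-p)/(x(1-x))$. Put $\zeta=m+\phi(m)/\phi'(m)$. The hypothesis on $\mathrm{kl}(p,m)$ says exactly that $\zeta\le1$. On $(p,\zeta)$, the derivative of $(\zeta-x)\phi(x)$ is

$$(x-p)\Big[\frac1x\cdot\frac{\zeta-x}{1-x}-\frac{\phi(x)}{x-p}\Big].$$

The first term in the bracket decreases because $\zeta\le1$. The subtracted term increases because $\phi$ is convex and $\phi(p)=0$. The bracket vanishes at $x=m$. Hence $(\zeta-x)\phi(x)\le(\zeta-m)\phi(m)$ on $(p,\zeta)$, and this inequality is trivial on $[\zeta,1)$. It follows that

$$\frac1N\sum_j\frac1{\phi(\lambda_j)}\ge\frac{\zeta-\bar\lambda}{\zeta-m}\cdot\frac1{\phi(m)},$$

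which forces $\bar\lambda>m$. ■

**Proof of Theorem 2:** Put $d=\mathrm{kl}(p,\mu_1)$. The proof has three parts.

*Part A: A fixed budget.* Let $\alpha_1,\dots,\alpha_N$ and $\gamma$ be positive numbers with $rd\bar\alpha+\gamma<1$, where $\bar\alpha$ is the average of the $\alpha_j$. We claim that

$$A_T=\{n_{j,k}(T)\le\alpha_j\log T\text{ for all }j,\ \ B(T)\le\gamma\log_2T\}$$

satisfies $\mathbf P(A_T)\to0$.

Choose $\sigma$ and $\sigma'$ with $d\bar\alpha<\sigma<\sigma'<(1-\gamma)/r$. Since $\mathrm{kl}(p,\cdot)$ maps $(p,1)$ onto $(0,\infty)$, we can define $\lambda_j\in(p,1)$ by $\alpha_j\,\mathrm{kl}(p,\lambda_j)=\sigma$. Then

$$\frac1N\sum_j\frac1{\mathrm{kl}(p,\lambda_j)}=\frac{\bar\alpha}\sigma<\frac1d.$$

By (2) and Lemma 7, $\bar\lambda>\mu_1$. Arm $k$ is thus the unique optimal arm under $\mathbf Q_\lambda$.

Under $\mathbf P$, the process $\log Z_j(t)-n_{j,k}(t)\,\mathrm{kl}(p,\lambda_j)$ is a martingale. Its increments are bounded and vanish unless agent $j$ pulls $k$. Keep only the increments from the first $\lfloor\alpha_j\log T\rfloor$ such pulls. The resulting martingale has variance $O(\log T)$ at time $T$ and agrees with the original on $A_T$. By Chebyshev's inequality, the event

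$$A_T'=A_T\cap\{Z_j(T)\le T^{\sigma'}\text{ for all }j\}$$

has probability $\mathbf P(A_T)-o(1)$.

Suppose that the claim fails. Then there are $c>0$ and times $T_m\ge2^m$, $m\ge1$, with $\mathbf P(A'_{T_m})\ge c$. Apply Lemma 6 with $s=\lfloor\gamma\log_2T_m\rfloor$ and $K=T_m^{\sigma'}$. It gives laws $\mathbf Q_m$, each $r$-equivalent to $\mathbf Q_\lambda$, with

$$\mathbf Q_m(A_{T_m})\ge c\,3^{-N}\,T_m^{-\gamma-r\sigma'}.$$

The mixture

$$\mathbf Q^*=\sum_{m\ge1}\frac{\mathbf Q_m}{m(m+1)}$$

is also $r$-equivalent to $\mathbf Q_\lambda$. It is therefore a single instance in $\mathcal P_r$, and in it every arm other than $k$ has gap at least $\bar\lambda-\mu_1$. For large $m$, its regret satisfies

$$R_1(T_m)\ge(\bar\lambda-\mu_1)\,(T_m-\alpha_1\log T_m)\,\frac{c\,3^{-N}\,T_m^{-\gamma-r\sigma'}}{m(m+1)}.$$

Since $m\le\log_2T_m$ and $\gamma+r\sigma'<1$, this exceeds a positive power of $T_m$. Consistency is contradicted, and the claim is proved.

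*Part B: Arbitrary budgets.* Put $\delta=\epsilon/(2(rd+1))$. On the event in (3), round each $n_{j,k}(T)/\log T$, and also $B(T)/\log_2T$, up to the nearest positive multiple of $\delta$. The resulting vector $(\alpha,\gamma)$ satisfies $rd\bar\alpha+\gamma\le1-\epsilon/2$. It belongs to a finite set that does not depend on $T$. Part A and a union bound prove (3).

Taking expectations and letting $\epsilon\to0$ gives

$$rd\,\mathbf E\,\bar n_k(T)+\mathbf E\,B(T)\log2\ge(1-o(1))\log T.$$

Hence $\liminf_T\mathbf E\,\bar n_k(T)/\log T\ge(1-\rho)/(rd)$.

*Part C: The classical term.* Give all $\lambda_j$ a common value $\lambda_0\in(\mu_1,1)$, and let

$$A=\{N\,\mathrm{kl}(p,\lambda_0)\,\bar n_k(T)\le(1-\epsilon)\log T\}.$$

The martingale argument of Part A shows that $\prod_jZ_j(T)\le T^{1-\epsilon/2}$ on $A$, apart from an event of $\mathbf P$-probability $o(1)$. The ordinary change of measure gives

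$$\mathbf P(A)\le T^{1-\epsilon/2}\,\mathbf Q_\lambda(A)+o(1).$$

On $A$, agent 1 makes $T-O(\log T)$ pulls that are suboptimal under $\mathbf Q_\lambda$. Consistency therefore implies $\mathbf Q_\lambda(A)=o(T^{-1+\epsilon/2})$, and so $\mathbf P(A)\to0$. Letting $\epsilon\to0$ and $\lambda_0\downarrow\mu_1$ yields $\liminf_T\mathbf E\,\bar n_k(T)/\log T\ge1/(Nd)$.

Multiplying the bounds of Parts B and C by $\Delta_k$ and summing over the suboptimal arms proves (4). ■

## V. An Example

The instance $\mathbf Q^*$ depends on the algorithm. For the algorithm of [4], exact copies of the genuine reward already cause polynomial regret. The mechanism is the known failure of upper confidence bounds that are too narrow; see, for example, [17].

Take the complete graph and two arms. All agents observe the same Bernoulli$(2/3)$ sequence on arm 1 and the constant $1/2$ on arm 2. Let them use a common parameter $\beta\in(0,1]$ and a common tie-breaking rule. Their states then coincide at all times. The consensus estimates equal the local sample means, and the rule that makes lagging agents catch up is never triggered. Each agent therefore maximizes the sample mean plus

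$$(1+\beta)\sqrt{\frac{3\log t}{N\,n_{i,k}(t)}}+\frac1{2t}.$$

Put $n_0=\lceil50(\log T)/N\rceil$. With probability at least $3^{-n_0}$, none of the first $n_0$ pulls of arm 1 returns 1. On this event, whenever arm 1 has been pulled $n_0$ times and $t\le T$, its index is at most

$$2\sqrt{3/50}+\frac1{2(n_0-1)}.$$

For large $T$ this is below $1/2$, and hence below the index of arm 2. Arm 1 is then pulled at most $n_0$ times by time $T$. Since $50\log3<55$,

$$R_i(T)\ge\tfrac16\,(T-n_0)\,3^{-n_0}=\Omega\big(T^{1-55/N}\big).$$

The regret is polynomial for every $N\ge56$, so the guarantees in [4] do require an independence hypothesis across agents. On the same instance, the deterministic variant in Corollary 1(b) has regret at most $(\mathcal C/N+o(1))\log T$.

## VI. Conclusion

We have shown that the collaborative gain in heterogeneous distributed bandits can come from independence between agents or from random bits. For algorithms consistent under $r$-wise independence, and on the Bernoulli instances of Theorem 2, the optimal gain is $r$ without random bits and $N$ with $(1+o(1))\log_2T$ of them.

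Three questions remain open. For $0<\rho<1$ and $r<N$, our bounds differ by a factor of at most two, and we do not know the exact constant. We have also not determined the optimal deterministic constant when (2) fails or when the local means differ between agents. Finally, the instances built in the lower bound may couple different times and need not be jointly stationary. Corollary 1(b) shows that dependence across times is essential to that bound, but the intermediate case of jointly stationary observations is unresolved.
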